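# Genetic algorithms with Boltzmann reduction: convergence from a single recursion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lozano, Larrañaga, Graña and Albizuri showed that a genetic algorithm (GA) on binary strings, with a fixed mutation probability in $(0,1)$ and a Boltzmann reduction operator, converges in distribution to the optimum when its temperatures decrease to zero. We give an elementary, self-contained proof. In the case they treat in detail, it is one inequality for the probability that the population is not optimal. A second short argument covers several optima and the acceptance–rejection forms of the operator. The temperatures must be positive and tend to zero, but need not be monotone.

*Keywords:* Genetic algorithms; Boltzmann reduction; Inhomogeneous Markov chain; Strong ergodicity; Minorisation

## 1. Introduction

The reader needs only the basic vocabulary of GAs and finite Markov chains. With a fixed positive mutation probability, the canonical GA keeps finding the optimum and losing it again [8]. The usual remedy is to preserve the best individual by a deterministic rule [3, 8].

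Lozano et al. [6] proposed a probabilistic remedy, inspired by simulated annealing. The next population is sampled from the parents and children together, with Boltzmann weights at temperature $c_k$. Their theorem says that, if $c_k$ is eventually non-increasing and tends to zero, the resulting Markov chain is strongly ergodic and its limit is concentrated on optimal populations.

Their proof, the only published one known to us, has several stages. It computes the transition matrices and establishes weak ergodicity. It then writes the stationary distributions as quotients of determinants, applies the Perron–Frobenius theorem, bounds the variation of these distributions through their derivatives, and finds their limit. The proof is written for injective fitness functions, and the other cases are stated in remarks.

General criteria are also available. Mott's theorem [7] (see also [5]) gives strong ergodicity when the transition matrices converge to an ergodic matrix. To apply it here, one would first find and analyse the zero-temperature limit of the whole matrix. He and Yu [4] give convergence conditions for evolutionary algorithms, and [10] treats asymptotically elitist, time-varying algorithms by spectral methods. We use none of these results.

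In this paper we observe that, as soon as *either* the parents *or* the children are all optimal, the Boltzmann operator at low temperature returns an optimal population with probability close to one. This gives a linear recursion that proves the theorem directly. No formula for the transition matrix, ergodicity criterion, or stationary distribution at positive temperature is needed.

The ideas behind the argument are classical. A uniform lower bound on transition probabilities is Doeblin's condition [2], and it is standard in the theory of evolutionary algorithms (see [9]). Weighing the chance of reaching the optimum against that of losing it is also a familiar device. Bounding a distribution below by a multiple of its limit is the idea of separation, due to Aldous and Diaconis [1]. Our two estimates are quantitative relatives of observations in Sections 4.1 and 4.3 of [6]. Our contribution is to obtain them directly from the algorithm and to show that nothing else is needed.

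Section 2 describes the algorithm, Section 3 fixes the notation, and Section 4 states and proves the theorem. Conclusions are drawn in Section 5.

## 2. GA with Boltzmann reduction

Let $F$ be a real function on $\Omega=\{0,1\}^l$, with maximum $F^*$. A population is a multiset of $n$ elements of $\Omega$. One iteration at temperature $c>0$ has three stages.

1. **Selection and crossover.** The current population (the parents) produces $n$ children, by any fixed random rule that depends only on that population.
2. **Mutation.** Each bit of each child is flipped independently with a fixed probability $p_m\in(0,1)$.
3. **Reduction.** The parents and children form an extended population of $2n$ members, counted with repetition. The next population consists of $n$ independent draws from it, with replacement. A member $i$ is drawn with probability proportional to a weight $w(i)$.

The operator analysed in [6] is the *Boltzmann operator*, for which $w(i)$ is proportional to $\exp(F(i)/c)$. (The mean fitness in Eq. (1) of [6] cancels on normalisation.)

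The pseudo-code of [6] describes an acceptance–rejection loop, which in general samples a different distribution. Both operators have the form

$$w(i)=\min\left\{1,\ \exp\left(\frac{F(i)-\theta}{c}\right)\right\}. \tag{1}$$

The Boltzmann operator corresponds to taking $\theta$ to be the best fitness in the extended population. The loop takes $\theta$ to be the mean fitness of the parents or, in a variant mentioned in [6], their best fitness. We allow all three choices. In each of them $\theta\le F^*$, with equality when all the parents are optimal.

## 3. Formalisation

Let $Q(c)$ be the transition matrix of one iteration at temperature $c$. Given temperatures $c_0,c_1,\dots$ and a distribution $q_m$ of the population at time $m$, the distribution at time $k\ge m$ is the row vector

$$q_k=q_m\,Q(c_m)\cdots Q(c_{k-1}).$$

We write $\|\cdot\|$ for the $L_1$ norm. Inequalities between vectors are entrywise.

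Call a population *optimal* if all its members have fitness $F^*$, and let $A$ be the set of optimal populations. Since $\Omega$ is finite, we can fix $\Delta>0$ such that $F(i)\le F^*-\Delta$ for every non-optimal $i$.

Put $\mu=\min(p_m,1-p_m)$ and $\eta=\mu^{nl}>0$. Mutation gives each of the $nl$ bits a prescribed value with probability at least $\mu$, independently. Hence:

**(M)** *Whatever the parents, the children equal any prescribed list of $n$ strings with probability at least $\eta$.*

## 4. Convergence

**Theorem 1.** *Consider the algorithm of Section 2, with $0<p_m<1$ and any of the three reduction operators. There is a probability distribution $\pi$, whose support is exactly $A$, such that for every sequence of positive temperatures $c_k\to0$ and every $m$,*

$$\lim_{k\to\infty}\ \sup_{q_m}\ \|q_k-\pi\|=0 .$$

*In particular, if $F$ has a single maximiser, for instance if $F$ is injective, then $\pi$ gives probability one to the population made of $n$ copies of it.*

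Section 4.1 proves the case worked out in [6]. Section 4.2, which is independent of it, proves the whole statement.

### 4.1. The Boltzmann operator with a single optimum

Let $u_k$ be the probability that the population at time $k$ is not optimal. Here $A$ has one element and $\pi$ is the point mass on it, so $\|q_k-\pi\|=2u_k$.

Suppose that the parents are all optimal, or that the children are. Then at least $n$ members have weight $1$, and the at most $n$ non-optimal members each have weight at most $e^{-\Delta/c_k}$. So each of the $n$ draws is non-optimal with probability at most $e^{-\Delta/c_k}$. By (M), the supposition fails with probability at most $(1-\eta)u_k$. Therefore

$$u_{k+1}\le(1-\eta)\,u_k+n\,e^{-\Delta/c_k}. \tag{2}$$

Since $c_k\to0$, the number $L=\limsup u_k\in[0,1]$ satisfies $L\le(1-\eta)L$, so $L=0$. The convergence is uniform in $q_m$, because every $q_m$ is a mixture of the finitely many point masses. $\square$

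### 4.2. The general case

With several optima, we must also say how the limit is spread over $A$. Starting from $s\in A$, produce the children as usual, but make the $n$ draws uniformly among the optimal members of the extended population. This defines a stochastic matrix $P$ on $A$ that does not depend on the temperature. Like every finite stochastic matrix, it has a distribution $\pi$ with $\pi P=\pi$. Extend $\pi$ by zero outside $A$, and put

$$\delta=\frac{\eta}{(2n)^n},\qquad \rho(c)=\left(1+e^{-\Delta/c}\right)^{-n}.$$

Both numbers lie in $(0,1)$, and $\rho(c)\to1$ as $c\to0$.

*Reaching $A$.* Fix $t\in A$ and list its members. By (M), the children equal this list with probability at least $\eta$. They then have weight $1$, while the total weight is at most $2n$. So the $n$ draws pick these children, in order, with probability at least $(2n)^{-n}$. Thus $Q_{s,t}(c)\ge\delta$ for every population $s$. As $\pi\le 1$ on $A$ and $\pi=0$ elsewhere,

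$$\nu\,Q(c)\ge\delta\,\pi\qquad\text{for every distribution }\nu. \tag{3}$$

*Staying in $A$.* Let the parents be $s\in A$, so that $\theta=F^*$, and condition on the children. If the extended population has $a\ge n$ optimal members, its total weight is at most $a+ne^{-\Delta/c}\le a(1+e^{-\Delta/c})$. So every sequence of $n$ optimal members is drawn with probability at least $\rho(c)\,a^{-n}$, while the rule defining $P$ draws it with probability $a^{-n}$. Summing over sequences and averaging over the children gives $Q_{s,t}(c)\ge\rho(c)P_{s,t}$ for $s,t\in A$. Hence

$$\pi\,Q(c)\ge\rho(c)\,\pi. \tag{4}$$

*The recursion.* Define numbers $u_k\in(0,1]$, which do not depend on $q_m$, by

$$u_m=1,\qquad u_{k+1}=u_k(1-\delta)+(1-u_k)\bigl(1-\rho(c_k)\bigr). \tag{5}$$

We claim that $q_k=(1-u_k)\pi+u_k\nu_k$ for some distribution $\nu_k$. For $k=m$, take $\nu_m=q_m$. If the claim holds for $k$, then (3) and (4) give

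$$q_{k+1}=q_kQ(c_k)\ \ge\ \bigl[(1-u_k)\rho(c_k)+u_k\delta\bigr]\pi=(1-u_{k+1})\pi .$$

The difference between the two sides is a non-negative vector of total mass $u_{k+1}$, so the claim holds for $k+1$.

It follows that $\|q_k-\pi\|=u_k\|\nu_k-\pi\|\le2u_k$. By (5), $L=\limsup u_k$ satisfies $L\le(1-\delta)L$, so $u_k\to0$. Finally, for $t\in A$ we have $q_k(t)\ge\delta$ for all $k>m$, so $\pi(t)\ge\delta$ and the support of $\pi$ is all of $A$. $\square$

### 4.3. The temperature sequence

The proof also bounds the speed of convergence. Since $1-\rho(c)\le ne^{-\Delta/c}$, iterating (5) gives

$$\|q_k-\pi\|\le 2(1-\delta)^{k-m}+2n\sum_{j=m}^{k-1}(1-\delta)^{k-1-j}\,e^{-\Delta/c_j}.$$

The hypothesis $c_k\to0$ cannot be weakened unless $F$ is constant. Let $D=F^*-\min F>0$, so that every weight in (1) is at least $e^{-D/c}$. The first child is non-optimal with probability at least $\mu^l$, and the first draw then picks it with probability at least $e^{-D/c_k}/(2n)$. Hence

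$$1-q_{k+1}(A)\ge\frac{\mu^l}{2n}\,e^{-D/c_k},$$

and $q_k(A)\to1$ forces $c_k\to0$.

## 5. Conclusions

The convergence theorem of [6] follows from two features of the algorithm. Mutation offers an optimal population at a rate that does not depend on the temperature, and the probability of losing such a population vanishes with the temperature. This explains why no slow cooling is required. The constants $\eta$ and $\delta$ are exponentially small in $nl$, so the argument makes no claim of efficiency. Useful running-time bounds would need further assumptions on the fitness function.

## References

[1] D. Aldous, P. Diaconis, Strong uniform times and finite random walks, Adv. Appl. Math. 8 (1987) 69–97.

[2] W. Doeblin, Le cas discontinu des probabilités en chaîne, Publ. Fac. Sci. Univ. Masaryk 236 (1937).

[3] A.E. Eiben, E.H.L. Aarts, K.M. Van Hee, Global convergence of genetic algorithms: a Markov chain analysis, in: Parallel Problem Solving from Nature, Lecture Notes in Computer Science, vol. 496, Springer, Berlin, 1991, pp. 4–12.

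[4] J. He, X. Yu, Conditions for the convergence of evolutionary algorithms, J. Systems Architecture 47 (7) (2001) 601–612.

[5] D.L. Isaacson, R.W. Madsen, Markov Chains: Theory and Applications, Wiley, New York, 1976.

[6] J.A. Lozano, P. Larrañaga, M. Graña, F.X. Albizuri, Genetic algorithms: bridging the convergence gap, Theoret. Comput. Sci. 229 (1999) 11–22.

[7] J.L. Mott, Conditions for the ergodicity of non-homogeneous finite Markov chains, Proc. Roy. Soc. Edinburgh Sect. A 64 (1957) 369–380.

[8] G. Rudolph, Convergence analysis of canonical genetic algorithms, IEEE Trans. Neural Networks 5 (1) (1994) 96–101.

[9] G. Rudolph, Finite Markov chain results in evolutionary computation: a tour d'horizon, Fund. Inform. 35 (1998) 67–89.

[10] Convergence in probability on a big class of time-variant evolutionary algorithms, Internat. J. Pattern Recognition and Artificial Intelligence 33 (6) (2019), article 1959018.
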